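# Private Optimal Transport in $\tilde O(\alpha^{-1/2})$ Rounds via a Multiscale Sinkhorn Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—A private Sinkhorn algorithm sees its data only through noisy averages, and each iteration costs privacy and a round of communication. We ask how many such rounds are needed to solve optimal transport (OT) to accuracy $\alpha$. The source is an arbitrary private distribution, the target has $k$ public points, and the cost is an arbitrary bounded function. The best known bounds that are polylogarithmic in $k$ scale as $1/\alpha$, even without noise. We prove that $O(\alpha^{-1/2}\log^9(k/\alpha))$ rounds suffice. This yields locally private protocols with polynomial sample size for the OT cost, for a near-optimal plan, and for the entropic cost, uniformly in the regularization $\eta\in(0,1]$. The algorithm learns a hierarchy of expanding clusters of targets from pairs of sampled choices, and uses it to precondition both the plan and the potential. We also locate the precision at which this speedup becomes possible. Statistical queries of tolerance about $1/k$ achieve it, while at coarser tolerance every algorithm needs $\Omega(1/\alpha)$ rounds.**

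## I. Introduction

The optimal transport problem between probability measures $\mu,\nu$ with cost $c$ is
$$\mathsf{OT}(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi[c(X,Y)],$$
where $\Pi(\mu,\nu)$ is the set of couplings. Adding the penalty $\eta\,\mathsf D_{\mathsf{KL}}(\pi\|\mu\otimes\nu)$ gives the entropic OT (EOT) cost $\mathsf{OT}^\eta(\mu,\nu)$, which is usually computed by Sinkhorn's algorithm [2].

Wang and Goldfeld [1] proposed to make this algorithm differentially private by perturbing its iterates. Their privacy loss grows with the number of iterations, and their convergence bound calls for order $e^{24\|c\|_\infty/\eta}$ iterations. Their privacy-utility tradeoff (PUT) is therefore governed by the iteration count.

This count matters most when there is no trusted curator. A curator could solve the problem exactly and add Laplace noise to the cost. Without one, every iteration is a round of communication with the data holders, and the server learns only noisy averages. Our goal is to solve OT in as few such rounds as possible.

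### *A. Contributions*

Our main result is an algorithm that solves OT to accuracy $\alpha$ in $\tilde O(\alpha^{-1/2})$ rounds of noisy averages, where $\tilde O$ hides powers of $\log(k/\alpha)$. Equivalently, its error after $R$ rounds is $\tilde O(R^{-2})$. Sinkhorn's algorithm is known to attain $\tilde O(R^{-1/2})$, and accelerated methods attain $\tilde O(R^{-1})$. We make no assumption on the source space or its dimension, and assume only that the cost is bounded.

The algorithm gives locally private protocols for OT and EOT with the same number of rounds. We also show that the barrier $1/\alpha$ is real for averages of coarser precision.

The speedup comes from the following observation. Let each individual draw two targets from a near-optimal plan, and regard the pair as an edge of a graph on the targets. Both targets are nearly best for that individual, so the edge nearly determines the difference of their optimal potentials. The potential is then known, up to a constant, on each expanding cluster of the graph.

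A small reward for leaving one's cluster makes the clusters grow until an optimal plan also rarely leaves them. Inside clusters the potential is then almost known, and across clusters the plan is almost known. Balancing these two facts over all scales gives the square root.

### *B. Related work*

Sinkhorn's algorithm solves OT in $\tilde O(\alpha^{-2})$ iterations [3, 4]. Area convexity and second-order matrix scaling reduce this to $\tilde O(\alpha^{-1})$ [5, 6]. For matching, repeatedly solving a sampled subproblem also takes $\tilde O(\alpha^{-1})$ rounds [7, 8]. Interior point methods have a better dependence on $\alpha$, but their iteration count is polynomial in the size of the instance [9]. We know of no earlier bound $\tilde O(\alpha^{-a})$ with $a<1$ for algorithms that access a general source through averages.

The role of interaction in local privacy is studied in [10, 11, 12]. Work on private OT includes [1], private sliced Wasserstein gradients [13], and minimax estimation of smooth transport maps [14].

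We use several known tools:

- optimistic online learning [15] and the be-the-leader inequality [16];
- expander decompositions [17] and their hierarchical use in flow algorithms [18];
- the nested logit model [19];
- damped Sinkhorn iterations with temperature scaling [20, 21];
- box-constrained Newton steps [22].

Our reward for leaving a cluster is related in spirit to the weight increases of [9].

## II. Background and Preliminaries

### A. Optimal Transport

Let $\nu$ be uniform on public points $y_1,\dots,y_k$, with $k\ge2$, and let $c$ take values in $[0,1]$. For OT, other target weights reduce to this case by rounding them and repeating targets, which replaces $k$ by $O(k/\alpha)$.

We identify a source point $x$ with its *record* $c=(c(x,y_j))_{j\le k}\in[0,1]^k$, and write $\mathbb E$ for expectation over the record. A *plan* is a map $p$ from records to probability vectors on $[k]$. Its *load* is $m(p)=\mathbb E[p]$, and its *residual* is $r(p)=m(p)-\nu$. Set
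$$J(p,\psi)=\mathbb E\langle c,p\rangle+\langle\psi,r(p)\rangle,\qquad F(\psi)=\mathbb E\min_j(c_j+\psi_j)-\langle\nu,\psi\rangle .$$
Then $J(p,\psi)\ge F(\psi)$, and Kantorovich duality gives $\mathsf{OT}=\max F$. We fix a maximizer $\psi^\star\in[0,1]^k$ and an optimal plan $\pi^\star$, so that $r(\pi^\star)=0$.

For a vector $v$ and $C\subseteq[k]$, write $v(C)=\sum_{j\in C}v_j$. For a partition $\mathcal P$ of $[k]$, let $\mathcal P(j)$ be the cell containing $j$, and let $\mathrm{Ent}(\mathcal P)=-\sum_{C\in\mathcal P}\nu(C)\log\nu(C)$.

### B. Differential Privacy

**Definition 1** (Local privacy [10])**.** *An interactive protocol is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) if changing one individual's record changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. The transcript contains every message sent by every individual.*

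**Definition 2** (Statistical query)**.** *A statistical query of tolerance $\tau_0$ specifies a function $f$ from records to $[-1,1]$. It is answered by an arbitrary number within $\tau_0$ of $\mathbb E f$.*

## III. Optimal Transport from Noisy Averages

### A. Problem Formulation

**Definition 3** ($\alpha$-solution)**.** *An $\alpha$-solution consists of a number $v$ and a plan $p$ such that*
$$|v-\mathsf{OT}|\le\alpha,\qquad \mathbb E\langle c,p\rangle+\tfrac12\|r(p)\|_1\le\mathsf{OT}+\alpha .$$

The plan is a public rule that each individual applies to their own record. Moving its surplus mass to the underfilled targets, as in [3], gives an exact coupling of cost at most $\mathsf{OT}+\alpha$.

We first round all costs down to multiples of $\alpha/8$. This changes the cost of every plan by at most $\alpha/8$. The *pair histogram* $G(p)$ of a plan is the law of $(i,j,c_i,c_j)$, where $i$ and $j$ are drawn independently from $p(c)$. It has $O(k^2/\alpha^2)$ entries.

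**Definition 4** (Noisy round)**.** *In a $\tau$-accurate round, the server announces a plan $p$. It receives a probability vector $\hat G$ and a vector $\hat m$ satisfying*
$$\|\hat G-G(p)\|_1\le\tau,\qquad\|\hat m-m(p)\|_\infty\le\tau/k .$$
*The errors may depend arbitrarily on the past.*

We write $\hat r=\hat m-\nu$. We also write $\mathrm{cut}(G,\mathcal P)$ for the probability under $G$ that $\mathcal P(i)\ne\mathcal P(j)$.

## IV. Multiscale Noisy Sinkhorn Algorithm

### A. The Algorithm

Let $\alpha\in(0,\frac12]$, $\Lambda=\log(k/\alpha)$ and $K=\Lambda/\alpha$. Let $C_0,C_1,C_2$ be large absolute constants, chosen in this order. Let $H=2^L$ be the least power of two above $C_0\Lambda/\sqrt\alpha$, and set
$$\xi=K^{-C_1},\quad\zeta=\frac{\xi}{k^2},\quad\lambda=\log\frac k\zeta,\quad\gamma=\frac H{20},\quad T=\lceil80H(\lambda+L)\rceil,\quad\tau=K^{-C_2}.$$

The algorithm runs in $S=O(\log K)$ stages. A stage starts with partitions $\mathcal P_1,\dots,\mathcal P_L$ of $[k]$. Let $\mathcal P_0$ be the partition into singletons, and let $\Pi_\ell$ be the common refinement of $\mathcal P_\ell,\dots,\mathcal P_L$. These nested partitions define a divergence between probability vectors and a preconditioner for potentials:
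$$d(p,q)=\sum_{\ell=0}^L2^\ell\sum_{C\in\Pi_\ell}p(C)\log\frac{p(C)}{q(C)},\qquad (Mr)_j=\sum_{\ell=0}^{L-1}2^\ell\,\frac{r(\Pi_\ell(j))}{\nu(\Pi_\ell(j))}.$$
For plans, put $D(p,q)=\mathbb E\,d(p,q)$.

Given a record-dependent vector $b$, the *tilt* $q^b$ is the plan that minimizes $\langle b,p\rangle+d(p,q)$ for each record. The subroutine $\mathsf{Balance}(q,b)$ returns a tilt $q^{b+\Delta+z}$, where $\Delta,z\in\mathbb R^k$ are public prices. The prices $\Delta$ are found by damped Sinkhorn updates and prevent large overloads. The prices $z$ balance the coarsest cells. Lemma 1 states its guarantees.

**Algorithm 1** Multiscale noisy Sinkhorn

1. Set $q_0\equiv\nu$ and $\psi^\circ=0$, and let every $\mathcal P_\ell$ consist of singletons.
2. **For** $s=1,\dots,S$:
   1. Form $\Pi_\ell$, $d$ and $M$. Set $e_1=0$ and query $q_0$.
   2. **For** $t=1,\dots,T$:
      - *Potential:* $\psi_t=\psi^\circ+\frac1{6\gamma}M\big(\hat r(q_{t-1})+\sum_{t'<t}\hat r(p_{t'})\big)$.
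      - *Plan:* $p_t=\mathsf{Balance}\big(q_{t-1},\,\gamma(c+\psi_t)-e_t\big)$ and $q_t=(1-\zeta)p_t+\zeta\nu$.
      - *Queries:* query $p_t$ and $q_t$. Let $\hat G_t$ be the histogram received for $q_t$.
      - *Clusters:* for $1\le\ell\le L$, let $\mathcal P_{t,\ell}$ minimize $\sum_{t'\le t}\mathrm{cut}(\hat G_{t'},\mathcal P)-T2^{-\ell}\mathrm{Ent}(\mathcal P)$.
      - *Reward:* $(e_{t+1})_j=\frac1{4H}\sum_{\ell=1}^L2^\ell\big(1-q_t(\mathcal P_{t,\ell}(j))\big)$.
   3. Let $\hat{\mathbb E}_s$ denote expectation under $\frac1T\sum_t\hat G_t$, and define
      $$U_s(\psi)=\hat{\mathbb E}_s\min\{c_i+\psi_i,\,c_j+\psi_j\}-\langle\nu,\psi\rangle,\qquad V_s(\psi)=\hat{\mathbb E}_s|c_i+\psi_i-c_j-\psi_j| .$$
   4. Let $\psi^\circ$ minimize $V_s$ over $[0,1]^k$. Draw $t$ uniformly from $\{1,\dots,T-1\}$, and set $q_0=q_t$ and $\mathcal P_\ell=\mathcal P_{t,\ell}$.
3. Output $v=\max_{\psi\in[0,1]^k}\min_sU_s(\psi)$, together with the plan given by the dual of this linear program (see Section V-A).

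### B. Convergence Analysis and the PUT

**Theorem 1** (Utility of multiscale Sinkhorn)**.** *For every source distribution and every cost with values in $[0,1]$, Algorithm 1 uses*
$$O\big(\alpha^{-1/2}\log^9(k/\alpha)\big)$$
*rounds. If these rounds are $\tau$-accurate, with $\tau=(\alpha/\Lambda)^{C_2}$, it returns an $\alpha$-solution with probability at least $0.99$.*

The proof is in Sections V-A and V-B.

**Remark 1** (Origin of the rate)**.** Suppose a stage ends with error $g$, and ignore logarithms. At scale $\ell$, the remaining error in the potential has squared norm at most about $2^\ell g$. An optimal plan changes cluster at that scale with probability at most about $2^{-\ell}$. The product is $g$ at every scale. Hence $T$ primal-dual steps can reduce the error to about $\sqrt g/T$, and the fixed point of this map is $T^{-2}$.

**Corollary 1** (PUT without a curator)**.** *There is an absolute constant $C$ such that the following holds for $\varepsilon\in(0,1]$. If $n\ge k^4K^C/\varepsilon^2$, there is an $\varepsilon$-LDP protocol with $\tilde O(\alpha^{-1/2})$ rounds which, on every dataset of size $n$, returns an $\alpha$-solution for the empirical source $\mu_n$ with probability at least $0.98$.*

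The next result shows that the speedup requires precision of order $1/k$, up to factors polynomial in $1/\alpha$ and $\log k$.

**Theorem 2** (Precision threshold)**.** *There is an absolute constant $C$ such that:*

*(i) An $\alpha$-solution can be found with probability $0.99$ from $\mathrm{poly}(k/\alpha)$ statistical queries of tolerance $K^{-C}/k$, asked in $\tilde O(\alpha^{-1/2})$ rounds.*

*(ii) Let $\alpha\le1/10$ and $h=\lfloor1/(5\alpha)\rfloor$, and let $2h$ divide $k$. Suppose an algorithm estimates $\mathsf{OT}$ within $\alpha$ with probability $2/3$, using $N$ statistical queries of tolerance $C\log(2N)/(k\sqrt\alpha)$. Then it needs more than $h/2$ rounds.*

For comparison, tolerance of order $\alpha/\sqrt k$ already suffices to estimate the load of a plan within $\alpha$ in $\ell^1$ [23].

**Remark 2** (Scope)**.** These are bounds on rounds, not on running time. The server solves the clustering step exactly, which may take time exponential in $k$. The sample size and the logarithms are not optimized. Unlike in [1], the target is public. We do not prove that the exponent $1/2$ is optimal at fine precision.

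### C. Application to Entropic Optimal Transport

**Corollary 2** (Private EOT)**.** *Let $\eta\in(0,1]$. Under the conditions of Corollary 1, with a larger constant $C$, there is an $\varepsilon$-LDP protocol that estimates $\mathsf{OT}^\eta(\mu_n,\nu)$ within $\alpha$ with probability at least $0.98$, in $\tilde O(\alpha^{-1/2})$ rounds. Neither the number of rounds nor the sample size depends on $\eta$.*

## V. Proofs

### A. Proof of Theorem 1

Throughout, $\mathsf{OT}$, $\pi^\star$ and $\psi^\star$ refer to the rounded costs. Note that $H$, $T$, $L$ and $\lambda$ are all $O(K^2)$. The first lemma is proved in Section V-B.

**Lemma 1** (Balancing)**.** *Suppose that $q_j\ge\zeta/k$ and $\|b\|_\infty\le HT$ for all records. In $O(\Lambda^2\log^4K)$ $\tau$-accurate rounds one can find $\Delta,z\in\mathbb R^k$ such that $p=q^{b+\Delta+z}$ satisfies:*

*(i) $m(p)\le3\nu$;*

*(ii) $\langle\Delta,r(p)\rangle\ge-\xi$;*

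*(iii) $\langle z',r(p)\rangle\le\langle z,r(p)\rangle+\xi$ whenever $z'$ is constant on the cells of $\Pi_L$ and $\|z'\|_\infty\le\gamma$.*

The lemma applies at every step, by induction. Indeed, if the earlier plans have load at most $3\nu$, then $\|M\hat r\|_\infty\le3H$ for each of them. Hence $\|\psi_t\|_\infty\le1+10T$. Since $0\le e_t\le\frac12$, the vector passed to $\mathsf{Balance}$ has norm at most $HT$.

**Lemma 2** (Clusters)**.** *In stage $s$, for each $\ell\ge1$:*

*(i) $\sum_{t<T}\mathrm{cut}(\hat G_t,\mathcal P_{t,\ell})\le T2^{-\ell}\log k$.*

*(ii) Let $\delta\in\mathbb R^k$, and let $\bar\delta$ replace $\delta$ by a median on each cell of $\mathcal P_{t,\ell}$. Then $\|\delta-\bar\delta\|_{L^1(\nu)}\le2^\ell\,\hat{\mathbb E}_s|\delta_i-\delta_j|$.*

*Proof.* Let $f_t$ be the minimum value in the definition of $\mathcal P_{t,\ell}$, so that $f_0=-T2^{-\ell}\log k$. Then $f_t\ge f_{t-1}+\mathrm{cut}(\hat G_t,\mathcal P_{t,\ell})$. The one-cell partition shows that $f_{T-1}\le0$. Summing over $t$ gives (i).

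For (ii), take a cell $C$ and a set $A\subset C$ with $\nu(A)\le\nu(C)/2$. Splitting $C$ into $A$ and $C\setminus A$ raises the entropy by at least $(2\log2)\,\nu(A)\ge\nu(A)$. By minimality, the split raises the sum of cuts by at least $T2^{-\ell}\nu(A)$. So under $\frac1T\sum_{t'\le T}\hat G_{t'}$, a pair joins $A$ to $C\setminus A$ with probability at least $2^{-\ell}\nu(A)$.

Apply this to $\{j\in C:\delta_j>x\}$ for $x$ above the median, and to $\{j\in C:\delta_j<x\}$ for $x$ below it. Integrating over $x$ and summing over cells gives (ii). □

We measure how well the clusters at step $t$ fit the optimal plan by
$$W_t=\sum_{\ell=1}^L2^\ell\,\mathbb E\sum_j\pi^\star_j\big(1-q_t(\mathcal P_{t,\ell}(j))\big)=4H\,\mathbb E\langle e_{t+1},\pi^\star\rangle .$$
The next lemma bounds these quantities and the optimization error together.

**Lemma 3** (One stage)**.** *Let $\bar q=\frac1T\sum_{t=1}^Tq_t$, and let $\psi^\circ$ be the center used during the stage. Suppose that $\psi\in[0,1]^k$ and $\psi-\psi^\circ=\sum_{\ell=0}^L\delta_\ell$, where $\delta_\ell$ is constant on the cells of $\Pi_\ell$ and $\|\delta_L\|_\infty\le1$. Put $\mathcal N=\sum_{\ell<L}2^{-\ell}\|\delta_\ell\|_{L^2(\nu)}^2$. Then*
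$$\gamma T\big(J(\bar q,\psi)-\mathsf{OT}\big)+\frac1{4H}\sum_{t<T}W_t\le D(\pi^\star,q_0)+3\gamma^2\mathcal N+\frac{TL\log k}{2H}+1. \tag{1}$$

*Proof.* Write $r_t=r(p_t)$, $h_t=r(q_{t-1})$ and $D_t=D(p_t,q_{t-1})$.

*Plan.* Since $d$ is a Bregman divergence, any tilt $p=q^b$ satisfies the three-point identity
$$\mathbb E\langle b,p-\pi^\star\rangle=D(\pi^\star,q)-D(\pi^\star,p)-D(p,q).$$
Apply it to $p_t$, and use Lemma 1(ii) and Lemma 1(iii) with $z'=\gamma\delta_L$. Also $D(\pi^\star,q_t)\le D(\pi^\star,p_t)+4H\zeta$, because $q_t\ge(1-\zeta)p_t$. Summing over $t$ gives
$$\gamma\sum_t\big(J(p_t,\psi_t+\delta_L)-\mathsf{OT}\big)+\sum_t\mathbb E\langle e_t,\pi^\star-p_t\rangle\le D(\pi^\star,q_0)-\sum_tD_t+T(2\xi+4H\zeta). \tag{2}$$

*Potential.* Let $\|r\|_M^2=\langle r,Mr\rangle$. For probability vectors,
$$\mathsf D_{\mathsf{KL}}(a\|a')\ge\sum_i\frac{(a_i-a_i')^2}{2\max(a_i,a'_i)}.$$
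Both $p_t$ and $q_{t-1}$ have load at most $3\nu$. Joint convexity of the KL divergence, applied at each level, therefore gives $\|r_t-h_t\|_M^2\le6D_t$.

Let $\Sigma_t=r_1+\dots+r_t$. Expanding the squares gives
$$\sum_t\langle r_t,M(\Sigma_{t-1}+h_t)\rangle\ge\tfrac12\|\Sigma_T\|_M^2-\tfrac12\sum_t\|r_t-h_t\|_M^2 .$$
Young's inequality on each cell gives
$$\gamma\Big\langle \Sigma_T,\sum_{\ell<L}\delta_\ell\Big\rangle\le\tfrac1{12}\|\Sigma_T\|_M^2+3\gamma^2\mathcal N .$$
Finally, $\gamma(\psi_t-\psi^\circ)$ differs from $\frac16M(\Sigma_{t-1}+h_t)$ by at most $HT\tau$ in the sup norm. These facts combine to
$$\gamma\sum_t\langle r_t,\psi-\delta_L-\psi_t\rangle\le3\gamma^2\mathcal N+\tfrac12\sum_tD_t+2HT^2\tau . \tag{3}$$

*Reward.* For $0\le e\le\frac12$, the variational formula for the KL divergence gives $\langle e,p\rangle\le\frac12\mathsf D_{\mathsf{KL}}(p\|q)+2\langle e,q\rangle$. Moreover,
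$$\mathbb E\langle e_{t+1},q_t\rangle=\frac1{4H}\sum_{\ell=1}^L2^\ell\,\mathrm{cut}(G(q_t),\mathcal P_{t,\ell}).$$
Lemma 2(i) now yields
$$\sum_t\mathbb E\langle e_t,p_t\rangle\le\tfrac12\sum_tD_t+\frac{TL\log k}{2H}+T\tau . \tag{4}$$

Add (2), (3) and (4). The terms $D_t$ cancel. Replacing $p_t$ by $q_t$ changes $J(\cdot,\psi)$ by at most $2\zeta$. For large $C_1$ and $C_2$, the terms involving $\xi,\zeta,\tau$ sum to at most $1$. This proves (1). □

We now link the stages. Define
$$\mathcal S_s=\{\psi\in[0,1]^k:\ U_{s'}(\psi)\ge\mathsf{OT}-2\tau\text{ for all }s'\le s\},\qquad g_s=\max_{\psi\in\mathcal S_s}J(\bar q^{(s)},\psi)-\mathsf{OT},$$
where $\bar q^{(s)}$ is the average plan of stage $s$. A minimum over two targets is at least the minimum over all targets, so $U_s\ge F-2\tau$. Hence $\psi^\star\in\mathcal S_s$ and $g_s\ge0$.

The identity $\min(a,b)=\frac12(a+b)-\frac12|a-b|$ gives
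$$U_s(\psi)\le J(\bar q^{(s)},\psi)-\tfrac12V_s(\psi)+2\tau. \tag{5}$$
In particular, $V_s\le2g_s+8\tau$ on $\mathcal S_s$.

Suppose $X_s$ bounds the right side of (1) in stage $s$, for a suitable decomposition of every $\psi\in\mathcal S_{s-1}$. Dropping the terms $W_t$ from (1) bounds $g_s$. Taking $\psi=\psi^\star$, for which the first term of (1) is nonnegative, bounds the $W_t$. Thus
$$g_s\le\frac{X_s}{\gamma T},\qquad\frac1{T-1}\sum_{t<T}W_t\le\frac{8HX_s}T. \tag{6}$$
In stage 1 all cells are singletons, so we may take $\delta_L=\psi$ and $\mathcal N=0$. This gives $X_1=K^{O(1)}$. To obtain $X_{s+1}$, we bound the first two terms on the right of (1).

*The potential term.* Let $\psi\in\mathcal S_s$ and $\delta=\psi-\psi^\circ\in[-1,1]^k$, where $\psi^\circ$ minimizes $V_s$. Then
$$\hat{\mathbb E}_s|\delta_i-\delta_j|\le V_s(\psi)+V_s(\psi^\circ)\le2V_s(\psi).$$
Let $\bar\delta_\ell$ replace $\delta$ by its medians on the cells of the new partition $\mathcal P_\ell$, so that $\bar\delta_0=\delta$. Take $\delta_\ell=\bar\delta_\ell-\bar\delta_{\ell+1}$ for $\ell<L$, and $\delta_L=\bar\delta_L$. This is an admissible decomposition. Since $\|\delta_\ell\|_\infty\le2$, Lemma 2(ii) gives
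$$\|\delta_\ell\|_{L^2(\nu)}^2\le2\|\delta_\ell\|_{L^1(\nu)}\le12\cdot2^\ell V_s(\psi)\qquad(\ell<L).$$
Therefore $\mathcal N\le24Lg_s+96L\tau$.

*The plan term.* Let $W$ be the value of $W_t$ at the randomly drawn index. The new $q_0$ has entries at least $\zeta/k$. On $[\zeta/k,1]$ we have $-\log x\le2\lambda(1-x)$, by convexity. A union bound gives
$$1-q_0(\Pi_\ell(j))\le\sum_{\ell'\ge\ell}\big(1-q_0(\mathcal P_{\ell'}(j))\big).$$
Bounding each KL divergence by the cross-entropy, and level $0$ by $\lambda$, we get $D(\pi^\star,q_0)\le(1+4W)\lambda$.

We may therefore take
$$X_{s+1}=(1+4W)\lambda+72\gamma^2Lg_s+\frac{TL\log k}{2H}+2 .$$
Let $\mathbf E$ denote expectation over the run of the algorithm. By (6) and the choice of $T$,
$$\mathbf EX_{s+1}\le\frac{H(32\lambda+3.6L)}T\,\mathbf EX_s+\frac{TL\log k}{2H}+\lambda+2\le\tfrac12\mathbf EX_s+\frac{TL\log k}{2H}+\lambda+2 .$$
After $S=O(\log K)$ stages, $\mathbf EX_S\le TL\log k/H+2\lambda+5$. By (6) again,
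$$\mathbf Eg_S\le\frac{20L\log k+1}{H^2}\le\frac\alpha{400}$$
for large $C_0$. Thus $g_S\le\alpha/4$ with probability at least $0.99$.

*The output.* Evaluating at $\psi^\star$ shows that $v\ge\mathsf{OT}-2\tau$. The maximizer defining $v$ therefore lies in $\mathcal S_S$, and (5) gives $v\le\mathsf{OT}+g_S+2\tau$.

Now consider plans of the following form:

1. Draw a stage $s$ from a fixed distribution, and a uniform step $t$.
2. Draw $i,j$ independently from the plan $q_t$ of that stage.
3. Select $i$ or $j$ by a randomized rule depending on $(s,i,j,c_i,c_j)$.

Let $\hat J$ be the value of $J$ for such a plan, computed from the received histograms. Then $|\hat J-J|\le2\tau$ for $\psi\in[0,1]^k$, and the minimum of $\hat J(\cdot,\psi)$ over these plans is $\min_sU_s(\psi)$. By the minimax theorem, one such plan $p$ has $\max_{\psi\in[0,1]^k}\hat J(p,\psi)=v$. This is the plan we output. It satisfies
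$$\mathbb E\langle c,p\rangle+\tfrac12\|r(p)\|_1=\max_{\psi\in[0,1]^k}J(p,\psi)\le v+2\tau .$$
Undoing the rounding adds at most $\alpha/8$, so $(v,p)$ is an $\alpha$-solution.

The number of rounds is $O(ST\Lambda^2\log^4K)=O(\Lambda^9/\sqrt\alpha)$. □

### B. Proof of Lemma 1

For $\theta\ge1$ and $a\in\mathbb R^k$, let $\sigma_\theta(a)$ be the probability vector minimizing
$$\langle a,p\rangle+\theta\sum_jp_j\log p_j+\sum_{\ell=1}^L2^\ell\sum_{C\in\Pi_\ell}p(C)\log p(C).$$
Its optimality condition says that
$$a_j+\theta\log p_j+\sum_{\ell=1}^L2^\ell\log p(\Pi_\ell(j))\quad\text{does not depend on }j. \tag{7}$$

**Lemma 4** (Nested softmax)**.**

*(i) The function $a\mapsto\log\sigma_\theta(a)_j+a_j/\theta$ is nondecreasing in each coordinate, and $\sigma_\theta$ is unchanged by adding a constant to $a$. In particular, $\log\sigma_\theta$ is $(2/\theta)$-Lipschitz in the sup norm.*

*(ii) If $z$ is constant on the cells of $\Pi_L$, then $\sigma_1(a+z)_j\propto\sigma_1(a)_j\,e^{-z_j/(2H-1)}$.*

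*(iii) For $\delta\in\mathbb R^k$, there is a coupling of $i\sim\sigma_{2\theta}(a)$ and $j\sim\sigma_\theta(a+\delta)$ under which $\delta_j\le\delta_i+\theta\log(1/\zeta)$ with probability at least $1-k\zeta$.*

*Proof.* Set $t_\ell=\theta+\sum_{1\le\ell'\le\ell}2^{\ell'}$ and $\Pi_{L+1}=\{[k]\}$. Define $v_{0,\{j\}}=a_j$ and, for $C\in\Pi_{\ell+1}$,
$$v_{\ell+1,C}=-t_\ell\log\sum_{C'\in\Pi_\ell,\ C'\subseteq C}e^{-v_{\ell,C'}/t_\ell}.$$
By the chain rule for entropy, the minimizer has $p(C'\mid C)=e^{(v_{\ell+1,C}-v_{\ell,C'})/t_\ell}$, as in [19]. This gives (ii). With the convention $1/t_{L+1}=0$, it also gives
$$\log p_j+\frac{a_j}\theta=\sum_{\ell=1}^{L+1}\Big(\frac1{t_{\ell-1}}-\frac1{t_\ell}\Big)v_{\ell,\Pi_\ell(j)} .$$
The coefficients are nonnegative and each $v$ is nondecreasing in $a$. This proves (i).

For (iii), let $p=\sigma_{2\theta}(a)$ and $p'=\sigma_\theta(a+\delta)$. Couple as much mass as possible within the cells of $\Pi_0$, then within those of $\Pi_1$, and so on. Suppose mass moves from $i$ to $j\ne i$. Then $p(C)>p'(C)$ for each cell containing $i$ but not $j$, and $p'(C)>p(C)$ for each cell containing $j$ but not $i$. Subtracting the conditions (7) for $p$ and $p'$ gives
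$$\delta_j-\delta_i\le\theta\log\frac{p_j^2}{p'_j}-\theta\log\frac{p_i^2}{p'_i}\le\theta\log\frac1{p_i}.$$
The event $p_i<\zeta$ has probability at most $k\zeta$. □

For each record, put $a_j=b_j-\sum_{\ell=0}^L2^\ell\log q(\Pi_\ell(j))$. Then $\|a\|_\infty\le2HT$ and $q^{b+\Delta+z}=\sigma_1(a+\Delta+z)$. Write $m^\theta(\Delta)=\mathbb E\,\sigma_\theta(a+\Delta)$.

*1) Finding $\Delta$ without noise.* Let $I=\lceil\log_2(30HT)\rceil=O(\log K)$ and $\kappa=1/(10I)$. Let $B=C\lambda\Lambda/\kappa^2$ for a large constant $C$. We halve $\theta$ repeatedly, from $2^I$ down to $1$. We maintain prices $\Delta\ge0$ and capacities $u\in[1/k,3/k]^k$ such that
$$m_j^\theta(\Delta)\le u_j,\quad\text{with equality if }\Delta_j>0. \tag{8}$$

At $\theta=2^I$, let $x$ be the largest log-ratio of two entries of $\sigma_\theta(a)$. By (7), $\theta x\le2\|a\|_\infty+H(x+\log k)$, so $x\le\frac12$. Thus (8) holds with $\Delta=0$ and $u=2\nu$.

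Suppose $(\Delta,u)$ satisfies (8) at temperature $2\theta$, and put $\rho=B\theta$. Consider the damped Sinkhorn map
$$\Phi(w)_j=\Big[w_j+\frac\theta2\Big(\log\frac{\max\{m^\theta_j(w),1/(2k)\}}{u_j}-\frac{w_j-\Delta_j}\rho\Big)\Big]_+ .$$
By Lemma 4(i), the expression inside the brackets is nondecreasing in $w$. Adding a constant $x$ to $w$ adds $(1-\frac1{2B})x$ to it. Hence $\Phi$ is a $(1-\frac1{2B})$-contraction in the sup norm.

Let $\Delta'$ be the fixed point, and set $\delta=\Delta'-\Delta$ and $u'_j=u_je^{\delta_j/\rho}$. Write $m=m^{2\theta}(\Delta)$ and $m'=m^\theta(\Delta')$. Then
$$\max\{m'_j,1/(2k)\}\le u'_j,\quad\text{with equality if }\Delta'_j>0. \tag{9}$$

We claim that $\|\delta\|_\infty\le2\kappa\rho$. If $\delta_j>0$, then $m'_j=u'_j$ by (9). If $\delta_j<0$, then $m_j=u_j$ by (8). Put $\omega=\theta\log(1/\zeta)$. For $x\ge\kappa\rho$, Lemma 4(iii), averaged over records, gives
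$$e^\kappa u\{\delta>x+\omega\}\le m'\{\delta>x+\omega\}\le m\{\delta>x\}+k\zeta\le u\{\delta>x\}+k\zeta,$$
$$u\{\delta<-x-\omega\}=m\{\delta<-x-\omega\}\le m'\{\delta<-x\}+k\zeta\le e^{-\kappa}u\{\delta<-x\}+k\zeta .$$
A nonempty set has $u$-mass at least $1/k$, while $k\zeta\le\kappa/(8k)$. So in either tail, advancing the threshold by $\omega$ divides the mass by at least $1+\kappa/2$, until the tail is empty. The total mass is at most $3$. Therefore
$$\|\delta\|_\infty\le\kappa\rho+O\big(\omega\log(3k)/\kappa\big)\le2\kappa\rho,$$
which proves the claim.

Each halving thus changes $\log u_j$ by at most $2\kappa$. The capacities stay between $2e^{-0.2}\nu$ and $2e^{0.2}\nu$, and (9) implies (8) at temperature $\theta$.

*2) The effect of noise.* At each temperature the algorithm iterates $\Phi$ for $O(B\log(1/\tau))$ rounds. It uses the received loads and its own approximations $(\hat\Delta,\hat u)$ to the previous pair. The logarithm of each truncated load has error at most $2\tau$.

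Let $E=\|\log\hat u-\log u\|_\infty+\|\hat\Delta-\Delta\|_\infty/(2\rho)$ be the error inherited from temperature $2\theta$. The map actually used is uniformly within $\frac\theta2(2E+2\tau)$ of $\Phi$. By contraction, $\|\hat\Delta'-\Delta'\|_\infty/\rho\le2E+O(\tau)$. The next error is therefore at most $6E+O(\tau)$.

At $\theta=1$ we obtain $\|\hat\Delta-\Delta\|_\infty=O(B6^I\tau)\le\xi/2$, for large $C_2$. This takes $O(IB\log K)=O(\Lambda^2\log^4K)$ rounds.

*3) Finding $z$.* Let $p^0=\sigma_1(a+\hat\Delta)$ and $H'=2H-1$. Let $\mathcal Z$ be the set of vectors that are constant on the cells of $\Pi_L$ and have sup norm at most $\gamma$. We maximize over $\mathcal Z$ the concave function
$$\Gamma(z)=-H'\,\mathbb E\log\sum_jp^0_je^{-z_j/H'}-\langle\nu,z\rangle .$$
By Lemma 4(ii), its gradient is the residual of $p^z=\sigma_1(a+\hat\Delta+z)$, and $e^{-0.1}\le p^z_j/p^0_j\le e^{0.1}$ on $\mathcal Z$. Put $Q(w)=\mathbb E\,\mathrm{Var}_{p^0}(w)/H'$. Then, for $z,z+w\in\mathcal Z$,
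$$\tfrac14Q(w)\le\Gamma(z)+\langle\nabla\Gamma(z),w\rangle-\Gamma(z+w)\le Q(w). \tag{10}$$

Repeatedly move by the feasible $w$ that maximizes $\langle\nabla\Gamma(z),w\rangle-Q(w)$. Compare this with one quarter of the step to a maximizer of $\Gamma$. By (10), each move multiplies the optimality gap by at most $3/4$.

The form $Q$ is determined by the pair histogram of $p^0$. Using the received estimates of $Q$ and $\nabla\Gamma$ adds $O(H\tau)$ to the gap per move. After $O(\log K)$ rounds the gap is at most $\xi^2/(4H)$.

For $z'\in\mathcal Z$ we have $Q(z'-z)\le H$. Applying (10) with $w=\frac\xi{2H}(z'-z)$ gives $\langle\nabla\Gamma(z),z'-z\rangle\le\xi$. This is (iii).

*4) Conclusion.* We return $\hat\Delta$ and $z$. By Lemma 4, the load of $p=p^z$ is within a factor $e^{0.1+\xi}$ of $m^1(\Delta)$. By (8), it is at most $3\nu$, and it is at least $\nu_j$ wherever $\Delta_j>0$. This gives (i) and $\langle\Delta,r(p)\rangle\ge0$. Since $\|\hat\Delta-\Delta\|_\infty\le\xi/2$, (ii) follows. □

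### C. Proof of Corollary 1

Let $R$ be the number of rounds and $N_0=O(k^2/\alpha^2)$ the size of a pair histogram. The histogram is an average of $n$ probability vectors, one per individual. In each round, every individual adds independent Laplace noise of scale $2R/\varepsilon$ to the entries of their vector and sends the result. By composition, the protocol is $\varepsilon$-LDP.

With probability at least $0.99$, every averaged entry in every round has error $O\big(R\sqrt{\log(RN_0)}/(\varepsilon\sqrt n)\big)$. For the stated $n$, this is at most $\tau/(2N_0)$. Take $\hat m$ to be the first marginal of the noisy histogram, and $\hat G$ to be a nearest probability vector in $\ell^1$. Every round is then $\tau$-accurate, and Theorem 1 applies. □

### D. Proof of Theorem 2

*1) Upper bound.* Query the $k$ loads directly. Pad the histogram to a length that is a power of two, and query its Hadamard coefficients, as in [23]. By Parseval's identity, tolerance $\tau_0$ gives $\ell^2$ error at most $\tau_0$. The $\ell^1$ error is therefore $O(k\tau_0/\alpha)$. So a tolerance of order $\alpha\tau/k$ gives $\tau$-accurate rounds.

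*2) Lower bound.* Write $k=2hm$, and index the targets by $(s,a,\sigma)\in[h]\times[m]\times\{\pm1\}$. Draw independent uniform vectors $z_1,\dots,z_h\in\{\pm1\}^m$ and a uniform sign $\beta$. For $b=\pm1$, let
$$A_s^b=\{(s,a,bz_{s,a}):a\in[m]\}.$$
The source has $2h$ groups, each of mass $1/(2h)$. All costs equal $1$, except as follows.

- In group $(s,b)$, for $2\le s\le h$, a record has cost $0$ at one uniform point of $A_{s-1}^b$ and at one independent uniform point of $A_s^b$.
- In the left end group, a record has cost $0$ at one uniform point of $A_1^{+}$.
- In the right end group, a record has cost $0$ at one uniform point of $A_h^\beta$.

If $\beta=-1$, send group $(s,+)$ to $A_s^+$ and group $(s,-)$ to $A_{s-1}^-$. This gives $\mathsf{OT}=0$. If $\beta=+1$, then $h+1$ groups have their zero costs in the $h$ sets $A_s^+$. This gives $\mathsf{OT}\ge1/(2h)>2\alpha$. An accurate estimate therefore determines $\beta$.

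The expectation of any query is the sum of a constant, a linear function of $z_1$, a linear function of $\beta z_h$, and
$$\frac1{hm^2}\sum_{s=2}^hz_{s-1}^\top B_sz_s,$$
where the entries of each $B_s$ lie in $[-1,1]$.

In round $r\le h/2$, let the oracle omit the bilinear terms with $r<s\le h-r+1$. Its answers then depend only on $z_1,\dots,z_r$ and $\beta z_{h-r+1},\dots,\beta z_h$. These vectors are jointly independent of $\beta$.

The omitted terms involve only $z_r,\dots,z_{h-r+1}$, which are independent of the queries of round $r$. Their sum is a centered polynomial of degree two in independent signs, with variance at most $1/(hm^2)\le1/(\alpha k^2)$. Such a polynomial exceeds $x$ standard deviations with probability $O(e^{-\Omega(x)})$ [24, Thm. 9.23]. For large $C$, all $N$ answers are thus within tolerance with probability at least $0.9$.

An algorithm with at most $h/2$ rounds therefore finds $\beta$ with probability at most $0.6$. □

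### E. Proof of Corollary 2

EOT has the dual form $\mathsf{OT}^\eta=\max_\psi F_\eta(\psi)$, where
$$F_\eta(\psi)=-\eta\,\mathbb E\log\sum_j\nu_je^{-(c_j+\psi_j)/\eta}-\langle\nu,\psi\rangle,$$
and the maximum is attained in $[0,1]^k$.

Let $Z_1,\dots,Z_k$ be independent standard Gumbel variables, and set $\tilde c_j=c_j-\eta(Z_j-\mathbb EZ_j-\log k)$. By the logit formula [19],
$$F_\eta(\psi)=\mathbb E\min_j(\tilde c_j+\psi_j)-\langle\nu,\psi\rangle .$$
The variable $\min_j\tilde c_j$ is within $1$ of $-\eta$ times a centered Gumbel variable. Hence some $A=O(\log(2/\alpha))$ satisfies $\mathbb E(|\min_j\tilde c_j|+1-A)_+\le\alpha/2$.

Clip $\tilde c$ to $[-A,A]$. This raises the dual objective by at most $\alpha/2$ at every $\psi$. It lowers the objective by at most $\alpha/2$ on $[0,1]^k$. The OT cost for the clipped records is therefore within $\alpha/2$ of $\mathsf{OT}^\eta$.

Rescale these records to $[0,1]^k$, and run the protocol of Corollary 1 with accuracy $\alpha/(4A)$. Each individual averages their histogram vector over the Gumbel variables before adding noise. □
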